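\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dimH}{\dim_{\mathrm H}}

\title{Nonholonomic directional pursuit with limited steering:\\ Cantor sets of arrival angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Krsti\'c recently gave a feedback with which a faster unicycle captures a turn-limited evader exactly from behind. We determine how little steering this takes in the final approach, and what survives with less. We consider point capture at constant speeds, with the pursuer's terminal turning rate at most $\Omega$ times the evader's known limit. For every speed ratio $\nu>1$ there are two explicit thresholds $\Omega_1<\Omega_2$. Below $\Omega_1$, every strategy that guarantees capture lets the evader select the arrival angle from a whole arc. Above $\Omega_2$, the pursuer can guarantee arrival from behind. Between them the problem is fractal: the pursuer can confine the arrival angle to a compact set of Hausdorff dimension less than one, announced in advance, but to no set of dimension zero. As $\eta=\Omega_2-\Omega$ decreases to zero, the infimal dimension has order $1/\ln(1/\eta)$ if $\nu<1+\sqrt2$, and order $\sqrt\eta$ otherwise. These results hold for the exact nonlinear kinematics and from every initial configuration. If the steering limit is imposed at all times, the lower bounds still hold everywhere and the upper bounds hold on a nonempty open set of configurations. In an explicit parameter range, confinement to a set of dimension less than one remains global.
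\end{abstract}

\section{Introduction}

Directional pursuit asks a forward-moving vehicle to reach a maneuvering evader in finite time and to arrive from behind. It was formulated in \cite{K} and solved from arbitrary initial configurations in \cite{WK}. The steering input of \cite{WK} is bounded along each trajectory, but the bound is not quantified, and actuator constraints are left as future work.

One might expect a single critical steering rate, with the pursuer in command of the arrival angle above it and the evader in command below it. We show that there are two. Between them, neither vehicle can dictate the arrival angle, and the pursuer's influence on it is measured by a Hausdorff dimension.

\paragraph{Related work.}
Let $\nu$ and $\Omega$ be the pursuer-to-evader ratios of speeds and of maximal turning rates. Isaacs \cite{I} observed that a faster car with no larger turning radius, that is, with $\Omega\ge\nu$, can capture by retracing the evader's path. Cockayne's criterion \cite{C} for point capture at an unspecified angle reads $\nu>1$ and $\Omega\ge1/\nu$. Conditions for point capture in linearized engagements with control dynamics are given in \cite{HS}. Optimal guidance with a prescribed intercept angle and bounded commands is studied in \cite{ZC,AS}.

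Two recent papers follow up on \cite{WK}. The feedback of \cite{PJH} respects a steering limit, with a positive capture radius and a free arrival angle. The design of \cite{KP} docks from astern asymptotically, by matching the leader's speed and measuring its turning rate. To our knowledge, no earlier work determines how small a set of arrival angles can be guaranteed against an adversarial evader.

\paragraph{The work that we advance.}
We retain the kinematics, the evader and the capture requirement of the pursuit problem in \cite{WK}. We replace its single arrival angle by a set of angles and bound the steering near capture. Our pursuer has constant speed. The lower bound on the steering needed for arrival from behind also covers the variable-speed law of \cite{WK}.

\paragraph{Contributions.}
Put $\mu:=1-1/\nu$ and
\begin{equation}\label{eq:thresholds}
\Omega_1:=\mu+\sqrt{1+\mu^2},\qquad
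\Omega_2:=\begin{cases}\nu,&\nu\le1+\sqrt2,\\ (3+2\sqrt2)\mu-1,&\nu\ge1+\sqrt2.\end{cases}
\end{equation}
Then $1<\Omega_1<\Omega_2$. Let $D(\Omega)$ be the infimum of the Hausdorff dimensions of the sets of arrival angles that the pursuer can guarantee when its \emph{terminal} steering rate is at most $\Omega$.
\begin{itemize}
\item We identify three regimes. For $\Omega<\Omega_1$, every guaranteed set contains an arc. For $\Omega_1<\Omega<\Omega_2$, one has $0<D(\Omega)<1$. For $\Omega>\Omega_2$, arrival from behind can be guaranteed.
\item We find the order at which the dimension vanishes. As $\eta\downarrow0$,
\begin{equation}\label{eq:order}
D(\Omega_2-\eta)\asymp\frac1{I(\eta)},\qquad
I(\eta):=\begin{cases}\ln(1/\eta),&\nu<1+\sqrt2,\\ \eta^{-1/2},&\nu\ge1+\sqrt2,\end{cases}
\end{equation}
with constants depending only on $\nu$.
\item We exhibit the fractal regime globally under a steering limit imposed at all times, for a range of $\Omega$ whenever $\nu>1+2\sqrt2$. For example, a pursuer with six times the evader's speed and three times its turning rate can force arrival in one fixed compact null set from every configuration. From no configuration can it force arrival in a countable set.
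\end{itemize}

\paragraph{Relation to earlier methods.}
The range is used as a clock in \cite{K,WK}, and angles are divided by the range in \cite{WK,KP}. Two ideas come from Schmidt's game \cite{S}: avoiding a lattice at every scale, and bounding a dimension from below by a tree of replies to a fixed strategy. Delayed replay of the evader's input generalizes Isaacs' retracing, and delays are also familiar from peak-gain optimal control \cite{DP}. Our proofs use these ideas but no result of these papers.

\section{Problem statement}\label{sec:problem}

Consider two planar unicycles. Choose units in which the evader has speed $1$ and a measurable steering rate $w$ with $|w|\le1$. The pursuer has speed $\nu>1$ and steering rate $u$. As in \cite{WK}, $\rho$ is the range, and $\delta$ and $\gamma$ are the angles from the evader's and the pursuer's headings, respectively, to the line of sight (LOS) from pursuer to evader. For $\rho>0$,
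\begin{equation}\label{eq:kin}
\begin{gathered}
\dot\rho=-V,\qquad \dot\delta=\lambda-w,\qquad\dot\gamma=\lambda-u,\\
V:=\nu\cos\gamma-\cos\delta,\qquad \lambda:=\frac{\nu\sin\gamma-\sin\delta}{\rho}.
\end{gathered}
\end{equation}
Differentiating the LOS rate $\lambda$ gives
\begin{equation}\label{eq:los}
\rho\dot\lambda=2V\lambda-\nu u\cos\gamma+w\cos\delta .
\end{equation}
Angles belong to $\T:=\mathbb R/2\pi\mathbb Z$ and are lifted to $\mathbb R$ on short arcs.

The capture time $T$ is the first time at which $\rho=0$. Suppose that $|u|\le\bar u$ on $[T-\kappa,T)$. The relative position $r$ satisfies $|\dot r|\ge\nu-1$ and $|\ddot r|\le1+\nu\bar u$, so $r(t)=-(T-t)(\dot r(T)+O(T-t))$. Hence the \emph{arrival angle} $a:=\delta(T^-)$ exists. In the limit, the relative velocity is closing and parallel to the LOS. Therefore
\begin{equation}\label{eq:course}
(\delta,\gamma)=(a,\gamma_a)+O(\kappa)\ \text{ on }[T-\kappa,T),\qquad \gamma_a:=\arcsin\frac{\sin a}{\nu},
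\end{equation}
with a constant depending only on $\nu$ and $\bar u$. In particular, $a=0$ is the directional alignment of \cite{WK}, taken modulo $2\pi$.

\paragraph{Problem statement.}
Fix an initial state with $\rho>0$. A \emph{strategy} is a nonanticipative map $w\mapsto u$: inputs that agree almost everywhere up to some time receive responses that do so too. A set $A\subset\T$ is \emph{enforceable at rate $\Omega$} if some strategy guarantees, for every $w$, that $T<\infty$, $u\in L^\infty([0,T))$, and
\begin{equation}\label{eq:enforce}
\delta(T^-)\in A,\qquad \lim_{t\uparrow T}\ \operatorname*{ess\,sup}_{[t,T)}|u|\le\Omega .
\end{equation}
We ask how small an enforceable set can be.

\paragraph{The frozen model.}
For $a\in\T$, put
\[
V_a:=\sqrt{\nu^2-\sin^2a}-\cos a,\qquad b_a:=\frac{\cos a}{V_a},\qquad
\mu_a:=\frac1{1+b_a}=1-\frac{\cos a}{\sqrt{\nu^2-\sin^2a}} .
\]
Then $\nu-1\le V_a\le\nu+1$ and $\mu=\mu_0\le\mu_a\le1+1/\nu$. Thus $-1/2<b_a\le b_0=1/(\nu-1)$.

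While $V>0$, we use the time $s=\mathrm{const}-\ln\rho$ and write $'$ for $\mathrm d/\mathrm ds$. Given a reference angle $\alpha$, let $x:=V_a(\delta-\alpha)/\rho$ and $z:=(x,\lambda)$. We use the maximum norm for $z$. Equations \eqref{eq:kin}--\eqref{eq:los} become
\begin{equation}\label{eq:exact}
x'=x+\frac{V_a}{V}(\lambda-w),\qquad
\lambda'=2\lambda-\frac{\nu\cos\gamma}{V}u+\frac{\cos\delta}{V}w .
\end{equation}
Freezing the coefficients at $(\delta,\gamma)=(a,\gamma_a)$, with $b=b_a$ and $U=(1+b)u$, gives
\begin{equation}\label{eq:model}
\boxed{x'=x+\lambda-w,\qquad\lambda'=2\lambda-U+bw,\qquad |w|\le1,\quad|U|\le M.}
\end{equation}
Here and below,
\[
M:=(1+b)\Omega,\qquad m:=\frac{M+b}2,\qquad\Lambda:=\frac{M-|b|}2 .
\]
If $\Omega\ge1$, then $0<\Lambda\le m$. A \emph{frozen strategy} is a nonanticipative map $w\mapsto U$ for \eqref{eq:model}.

Finally, define the convex function
\begin{equation}\label{eq:f}
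f(\beta):=\max_{0\le y\le2}\,(2\beta+2y-\beta y^2)=\begin{cases}2\beta+1/\beta,&\beta\ge1/2,\\4-2\beta,&\beta\le1/2.\end{cases}
\end{equation}
The two cases in the definition of $\Omega_2$ combine into
\begin{equation}\label{eq:M2}
M_2:=(1+b_0)\Omega_2=f(\beta_*)+2-b_0,\qquad \beta_*:=\max\{b_0,1/\sqrt2\}.
\end{equation}

\section{Arrival angles that the evader can force}

In this section, we bound enforceable sets from below. The bounds apply even to a pursuer that chooses the initial configuration and observes the evader's current steering.

\begin{theorem}\label{thm:lower}
Let $\nu>1$, and let $A$ be enforceable at rate $\Omega$ from at least one initial state.
\begin{itemize}
\item[(i)] If $\Omega<\Omega_1$, then $A$ contains a nonempty open arc.
\item[(ii)] If $\Omega<\Omega_2$, then $\dimH A\ge d(\nu,\Omega)>0$. There are $c,\eta_0>0$, depending only on $\nu$, such that $d(\nu,\Omega_2-\eta)\ge c/I(\eta)$ for $0<\eta\le\eta_0$.
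\end{itemize}
Furthermore, suppose that the pursuer's speed is instead $v(\delta)$, where $v$ is positive, bounded and $C^1$, with $v(0)=\nu$. If a strategy guarantees finite-time capture with $(\delta,\gamma)\to(0,0)$ and terminal steering rate at most $\Omega$ against every $w$, then $\Omega\ge\Omega_2$.
\end{theorem}

Two remarks precede the proof.

\begin{remark}[Consequences for directional capture]
The speed law of \cite{WK} is $v(\delta)=\nu\sqrt{1+\tanh^2(c_0\delta)}$. With this law, no retuning or redesign of the steering can guarantee directional capture at a terminal rate below $\Omega_2$. At constant speed, part (ii) shows that accepting any finite or countable list of arrival directions does not lower this threshold.
\end{remark}

\begin{remark}[The two orders]
The evader can rule out any given arrival angle by weaving for a logarithmic time $S=O(I(\eta))$. It thereby makes one binary choice each time the range shrinks by the factor $e^{-S}$. The value of $S$ is governed by the minimum of $f$ on $[b_0,\infty)$. For $\nu<1+\sqrt2$, the slope of $f$ at that minimum is positive, which gives the logarithm. Otherwise the slope is zero, which gives the square-root law familiar from saddle-node bottlenecks.
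\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Increasing $\Omega$ preserves enforceability, so we may assume $\Omega\ge1$. Fix a strategy that enforces $A$.

\medskip\noindent\emph{1. Reduction to a final approach.}
A \emph{history} is an evader input on an interval $[0,t_0]$ during which capture has not occurred. Lemma~\ref{lem:local} (Appendix~\ref{app:local}) provides an angle $a$ with the following property. For every $\epsilon\in(0,1)$, there is a history along all of whose continuations $\rho$ decreases strictly to zero, $|\delta-a|\le\epsilon$, and, for any reference angle $\alpha$,
\begin{equation}\label{eq:pert}
\begin{gathered}
x'=x+\lambda-w+e_1,\qquad\lambda'=2\lambda-U+bw+e_2,\\
|U|\le M,\qquad|e_1|,|e_2|\le\epsilon,\qquad|\lambda|\le\Lambda+\epsilon .
\end{gathered}
\end{equation}
Here $b=b_a$, and $U$ depends nonanticipatively on $w$. We set $s=0$ at the end of this history. The evader can play any piecewise constant function of $s$, by switching when the range crosses the corresponding levels.

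\medskip\noindent\emph{2. An arc of arrival angles.}
Let $\Omega<\Omega_1$. By Lemma~\ref{lem:G} (Appendix~\ref{app:G}) and $\mu_a\ge\mu$, we have $G_{\Lambda,m}(0)<0$. Choose $\kappa>0$ so small that $G:=G_{\Lambda+\kappa,\,m+2\kappa}$ satisfies $G(0)=:-2g<0$. Take $\epsilon<\min\{g,\kappa\}$ and define
\[
F_+:=x+G(\lambda),\qquad F_-:=-x+G(-\lambda).
\]
Concavity of $G$ gives $F_++F_-\le-4g$. Hence there is an open interval of reference angles $\alpha$ for which both $F_\pm(0)<-g$. Fix any such $\alpha$.

When $w=1$, \eqref{eq:pert} gives $\lambda'\le2(\lambda+m+2\kappa)$. Since $G'\ge0$, identity \eqref{eq:Gid} yields $F_+'\le F_++\epsilon$. Symmetrically, $F_-'\le F_-+\epsilon$ when $w=-1$.

Let the evader hold $w=1$ until $F_-$ rises to $-g$, then hold $w=-1$ until $F_+$ rises to $-g$, and so on. Both functions stay at or below $-g$, so $x$ and the derivatives $F_\pm'$ are bounded. Between consecutive switches, one of the two functions must rise from at most $-3g$ to $-g$. Thus the switches do not accumulate at finite $s$. Since $x$ stays bounded while $\rho\to0$, the arrival angle is $\alpha$. This proves (i).

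\medskip\noindent\emph{3. Time needed to exclude one angle.}
Let $\eta:=\Omega_2-\Omega>0$, and put
\[
N:=M+b-2,\qquad \Phi(\beta):=\max\{b-\beta,\ f(\beta)-N\}.
\]
By \eqref{eq:M2},
\[
f(\beta_*)-N=(1+b_0)\eta+(1+\Omega)(b_0-b)\ge\eta+2(b_0-b).
\]
If $\nu\ge1+\sqrt2$, then $\beta_*=1/\sqrt2$ is the nondegenerate minimizer of $f$. Thus $\Phi\ge\eta$ everywhere, and $\Phi(\beta)\ge\eta+c(\beta-\beta_*)^2$ on any fixed bounded interval.

If $\nu<1+\sqrt2$, then $\beta_*=b_0$ and $k:=f'(b_0)\in(0,2)$. Convexity gives $f(\beta)-N\ge k(\beta-b)+\eta$. Together with $\Phi(\beta)\ge b-\beta$, this gives $\Phi(\beta)\ge c(|\beta-b|+\eta)$.

Set $C_0:=\Lambda+3$, $R:=2C_0+2$, and
\[
S:=2+16\int_0^R\frac{\mathrm d\xi}{\Phi(m-1-\xi)} .
\]
The numbers $R$ and $m$ are bounded in terms of $\nu$. The lower bounds on $\Phi$ therefore bound $S$ in terms of $\nu$ and $\eta$, uniformly in $a$. For small $\eta$, they give $S\le CI(\eta)$.

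Let $\kappa:=\frac12\min\Phi$. Choose $\epsilon\le\kappa/2$ so small that solutions of \eqref{eq:pert} and \eqref{eq:model} with the same initial state and inputs differ by at most $\min\{1,\kappa/2\}$ over a time $S$.

Start at the end of any extension of our history, with any reference angle $\alpha$, and drive \eqref{eq:model} by the actual inputs $w$ and $U$. This model solution always satisfies $|\lambda|\le\Lambda+\kappa$ over the time $S$. By Lemma~\ref{lem:weave} (Appendix~\ref{app:weave}), some input makes it reach $|x|>R$. The actual solution then has $|x|>2C_0+1$. Since $|x'-x|\le C_0$ in \eqref{eq:pert}, $|x|$ cannot decrease afterward. So the evader can ensure, exactly $S$ units after the start, that
\begin{equation}\label{eq:exclude}
|\delta-\alpha|\ge(2C_0+1)\rho/V_a .
\end{equation}

\medskip\noindent\emph{4. A binary tree of maneuvers.}
The bound $|x'-x|\le C_0$ also says that $|\mathrm d\delta/\mathrm d\rho|\le C_0/V_a$. Hence the arrival angle is always within $C_0\rho/V_a$ of the current $\delta$.

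Let $\rho_n=\rho_0e^{-nS}$ be the range at $s=nS$. Give each history ending at $s=nS$ two extensions to $s=(n+1)S$. In the first, $w=1$. The second achieves \eqref{eq:exclude}, with $\alpha$ equal to the final value of $\delta$ in the first. Each infinite branch of the resulting tree defines an admissible input up to capture, and so an arrival angle in $A$.

Two branches that first differ in step $n+1$ have arrival angles at least $\rho_{n+1}/V_a$ apart. Their labels, read as binary expansions, differ by at most $2^{-n}$. Thus a subset of $A$ maps onto $[0,1]$ by a H\"older map of exponent $(\ln2)/S$. It follows that
\[
\boxed{\dimH A\ge\frac{\ln2}{S},}
\]
which proves (ii).

\medskip\noindent\emph{5. Scheduled speed.}
By the last assertion of Lemma~\ref{lem:local}, Part 1 holds for the speed $v(\delta)$ with $a=0$. If $\Omega<\Omega_2$, Parts 3 and 4 produce more than one arrival angle, a contradiction.
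\end{proof}

\section{Arrival sets that the pursuer can guarantee}

In this section, we construct strategies that match Theorem~\ref{thm:lower}. They use present and past positions and headings, and never measure the evader's steering.

\begin{theorem}\label{thm:upper}
Let $\nu>1$, and let $J$ be a neighborhood of $0$ in $\T$. In each of the following cases, there is a compact set $A\subset J$ with the stated property that is enforceable at rate $\Omega$ from every initial state.
\begin{itemize}
\item[(i)] If $\Omega>\Omega_1$, then $\dimH A<1$.
\item[(ii)] If $\Omega=\Omega_2-\eta$ with $0<\eta\le\eta_0$, then $\dimH A\le C/I(\eta)$. The constants $C,\eta_0>0$ depend only on $\nu$.
\item[(iii)] If $\Omega>\Omega_2$, then $A=\{0\}$.
\end{itemize}
From a nonempty open set of initial states, these strategies satisfy $|u|\le\Omega$ at all times. Finally, if
\begin{equation}\label{eq:Og}
\Omega>\Omega_{\mathrm g}:=(2+\sqrt2)(1+1/\nu)-1,
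\end{equation}
then some compact $A\subset\T$ with $\dimH A<1$ is enforceable from every initial state with $|u|\le\Omega$ at all times.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the three regimes and \eqref{eq:order}.

\begin{remark}[Width of the fractal regime]
For $\nu=2$, the interval $(\Omega_1,\Omega_2)$ is $(\frac{1+\sqrt5}2,2)$. As $\nu\to\infty$, it tends to $(1+\sqrt2,\,2+2\sqrt2)$, a factor of two in steering authority. One has $\Omega_{\mathrm g}<\Omega_2$ exactly when $\nu>1+2\sqrt2$. For $\nu=6$, $\Omega_{\mathrm g}\approx2.98$ and $\Omega_2\approx3.86$, which gives the example in the introduction.
\end{remark}

\begin{remark}[Meaning of the lower threshold]
Suppose that the evader wants to be met at one particular angle, drawn uniformly from $\T$ and hidden from the pursuer. Above $\Omega_1$, the pursuer can guarantee capture and deny that angle with probability one. Below $\Omega_1$, it cannot.
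\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We divide the final approach into blocks, during each of which the range shrinks by the factor $e^{-S}$. In each block, the pursuer selects a frozen strategy from Lemma~\ref{lem:strategies} (Appendix~\ref{app:strategies}) and implements it by Lemma~\ref{lem:transfer} (Appendix~\ref{app:transfer}). Throughout these blocks $|u|\le\Omega$ and $V\ge(\nu-1)/2$, so capture takes finite time.

\medskip\noindent\emph{1. Omitting a digit.}
Let $J'\subset\T$ be compact, with $\Omega>H(\mu_a)$ for all $a\in J'$, where $H$ is defined in \eqref{eq:H}. For (i), take a short closed arc $J'\subset J$ centered at $0$. Under \eqref{eq:Og}, take $J'=\T$. Let $g,C,S_0$ be given by Lemma~\ref{lem:strategies}(a), and put
\[
c_1:=\frac{g}{4(\nu+1)},\qquad c_2:=\frac{C+g}{\nu-1}.
\]
Choose an integer $Q\ge\max\{8c_2/c_1,e^{S_0}\}$. Set $S:=\ln Q$ and $\rho_n:=2\pi Q^{-n}/(8c_2)$ for $n\ge n_0$, with $n_0$ large.

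Suppose that block $n$ starts at range $\rho_n$, with $\delta=\delta_n\in J'$, $\cos\gamma>0$ and $|\lambda|\le g$. Use Lemma~\ref{lem:strategies}(a) with $a=\alpha=\delta_n$ and either sign, implemented with tolerance $g/2$. The block ends with $\cos\gamma>0$ and $|\lambda|\le g$, and
\[
2c_1\rho_n\le\pm(\delta_{n+1}-\delta_n)\le c_2\rho_n .
\]
The total change of $\delta_n$ over all blocks is at most $2c_2\rho_{n_0}$. Hence the construction continues indefinitely if $J'=\T$, or if $\delta_{n_0}$ is close to $0$ and $n_0$ is large.

The blocks after the $n$th change $\delta$ by at most $c_2\rho_n/(Q-1)\le c_1\rho_n$. Therefore
\[
\frac1Q\le\frac{c_1}{8c_2}\le\pm\frac{Q^n}{2\pi}\bigl(\delta(T^-)-\delta_n\bigr)\le\frac14 .
\]
Choose the plus sign when the fractional part of $Q^n\delta_n/2\pi$ is at most $1/2$, and the minus sign otherwise. The arrival angle then belongs to the compact set
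\[
\boxed{A=\Bigl\{a\in J':\ \operatorname{dist}\Bigl(\frac{Q^na}{2\pi},\mathbb Z\Bigr)\ge\frac1Q\ \text{ for all }n\ge n_0\Bigr\}.}
\]
For $a\in A$, the base-$Q$ expansion of $a/2\pi$ has no zero digit after position $n_0$. So, for every $j$, the set $A$ is covered by $Q^{n_0}(Q-1)^j$ arcs of length $2\pi Q^{-n_0-j}$. Thus $\dimH A\le\ln(Q-1)/\ln Q<1$.

\medskip\noindent\emph{2. Infrequent changes of the reference angle.}
In cases (ii) and (iii), freeze the model at $a=0$. There are a compact neighborhood $P$ of the origin, a finite set $E\subset\mathbb R$, and $S,\zeta>0$ with the following property. From every $z\in P$, some frozen strategy always ends, at time $S$, at a point whose closed $\zeta$-neighborhood lies in $P+(j,0)$ for some $j\in E$.

In case (iii), this is Lemma~\ref{lem:strategies}(c) with $E=\{0\}$. In case (ii), it follows from Lemma~\ref{lem:strategies}(b) with
\[
P=[-r_0,r_0]^2,\qquad \zeta=r_0/2,\qquad E=r_0\mathbb Z\cap[-C-r_0,C+r_0].
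\]
Here $E$ is independent of $\eta$, and $S\ge cI(\eta)$.

Take $\rho_0$ small, $\rho_n:=\rho_0e^{-nS}$ and $\alpha_0:=0$. Suppose that block $n$ starts at range $\rho_n$ with $\cos\gamma>0$, and with $z\in P$ for the reference angle $\alpha_n$. Implementing the strategy with tolerance $\zeta$ leads to $z\in P+(j_n,0)$ for some $j_n\in E$. The update
\[
\alpha_{n+1}:=\alpha_n+j_n\rho_{n+1}/V_0
\]
returns $z$ to $P$. All the $\alpha_n$ are $O(\rho_0)$, so Lemma~\ref{lem:transfer} applies to every block. The arrival angle is $\lim\alpha_n$, which belongs to
\[
\boxed{A=\Bigl\{\frac{\rho_0}{V_0}\sum_{n\ge0}j_ne^{-(n+1)S}:\ j_n\in E\Bigr\}.}
\]
This set is compact and lies in $J$ for small $\rho_0$. It is covered by $|E|^n$ arcs of length $O(e^{-nS})$, so $\dimH A\le(\ln|E|)/S$. In case (iii), it equals $\{0\}$.

\medskip\noindent\emph{3. Reaching the first block.}
In cases (i)--(iii), let $\hat\rho$ be the range at which the first block starts. We may assume $\hat\rho<(\nu-1)/4$. Consider the open set
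\[
\hat\rho<\rho<\hat\rho+\kappa,\qquad|\delta|<\kappa,\qquad|\gamma|<\kappa .
\]
From this set, the input $u=0$ leads to range $\hat\rho$ with $\delta,\gamma=O(\kappa)$, whatever the evader does. For small $\kappa$, the conditions for the first block then hold. So $|u|\le\Omega$ at all times from this set. By Lemma~\ref{lem:approach}(a) (Appendix~\ref{app:approach}), the set can be reached from every initial state with bounded steering.

Under \eqref{eq:Og}, the first block imposes no condition on $\delta$. Since $\Omega_{\mathrm g}>2$, Lemma~\ref{lem:approach}(b) reaches it from every initial state with $|u|\le\Omega$.
\end{proof}

\section{Conclusion}

The terminal steering rate needed for the directional capture of \cite{WK} cannot be reduced below $\Omega_2$, and any larger rate suffices at constant speed. Below $\Omega_2$, the pursuer can still guarantee a null set of arrival angles, of necessarily positive dimension, until the second threshold $\Omega_1$ is reached.

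We have not decided the endpoint cases $\Omega=\Omega_1$ and $\Omega=\Omega_2$, or computed $D(\Omega)$ exactly. The sharp thresholds also remain open for freely controlled speed, and for a steering limit that must hold at all times from all initial states.

\appendix

\section{A one-sided barrier}\label{app:G}

For $0<L\le n$ and $\lambda\ge-n$, define
\[
G_{L,n}(\lambda):=2\sqrt{(L+n)(\lambda+n)}-\lambda-2n-1 .
\]
Define also the continuous increasing function
\begin{equation}\label{eq:H}
H(t):=\begin{cases}t+\sqrt{1+t^2},&0<t\le1,\\(2+\sqrt2)t-1,&t\ge1.\end{cases}
\end{equation}
Thus $\Omega_1=H(\mu)$ and $\Omega_{\mathrm g}=H(1+1/\nu)$.

\begin{lemma}\label{lem:G}
If $L<n$, then $G=G_{L,n}$ is smooth, concave and nondecreasing on $[-L,L]$, with $G(L)=L-1$ and
\begin{equation}\label{eq:Gid}
G(\lambda)=\lambda-1+2(\lambda+n)G'(\lambda).
\end{equation}
For the model frozen at $a$ with $\Omega\ge1$, the number $G_{\Lambda,m}(0)$ has the sign of $\Omega-H(\mu_a)$. Finally, $H(t)<1/(1-t)$ for $0<t<1$.
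\end{lemma}

\begin{proof}
The first assertions follow from $G'(\lambda)=\sqrt{(L+n)/(\lambda+n)}-1$.

If $b\ge0$, then $G_{\Lambda,m}(0)=\sqrt{2M(M+b)}-(M+b+1)$. This has the sign of
\[
M^2-2M-(1+b)^2=(1+b)^2(\Omega^2-2\mu_a\Omega-1).
\]
If $b\le0$, then $G_{\Lambda,m}(0)=(\sqrt2-1)(M+b)-1$. This has the sign of $\Omega+1-(2+\sqrt2)\mu_a$.

For $0<t<1$, one has $H(t)-1/H(t)=2t$, whereas $h=1/(1-t)$ satisfies $h-1/h=(1+h)t>2t$. Hence $H(t)<h$.
\end{proof}

\section{Localization of an arbitrary strategy}\label{app:local}

A strategy may abandon an approach and try again. The next lemma shows that the evader can lead it into an approach that it never abandons.

\begin{lemma}\label{lem:local}
Suppose that a strategy enforces some set at rate $\Omega\ge1$. Then there is $a\in\T$ such that, for every $\epsilon>0$, some history has the following property. Along all its continuations, $V>0$, $|\delta-a|\le\epsilon$, and \eqref{eq:pert} holds until capture. The same is true, with $a=0$, under the hypotheses of the last assertion of Theorem~\ref{thm:lower}.
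\end{lemma}

\begin{proof}
Fix $\kappa\in(0,1)$.

\emph{Step 1 (Imminent capture).} There is a history all of whose continuations are captured within a further time $\kappa$. Otherwise, every history could be prolonged by $\kappa$, and repeated prolongation would give an input that is never captured.

\emph{Step 2 (Uniform steering bound).} Some extension of this history has $|u|\le\Omega+\kappa$ almost everywhere along all its continuations. Suppose not. We can then choose successive extensions, ending at times $t_1<t_2<\cdots$, such that $\rho(t_n)<1/n$ and $|u|>\Omega+\kappa$ on a subset of $(t_n,t_{n+1})$ of positive measure. By Step 1, the times $t_n$ are bounded. The union of these histories is therefore captured at $T=\lim t_n$, and it violates \eqref{eq:enforce}.

\emph{Step 3 (Freezing the coefficients).} All continuations of the history in Step 2 start from the same state. By \eqref{eq:course}, there is a single angle $a_\kappa$ such that $(\delta,\gamma)=(a_\kappa,\gamma_{a_\kappa})+O(\kappa)$ along all of them. Pass to a sequence $\kappa\to0$ along which $a_\kappa\to a$.

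Let $U$ be $(1+b_a)u$, clipped to $[-M,M]$. Then $V=V_a+o(1)$, and \eqref{eq:exact} has the form in \eqref{eq:pert} with
\[
e_1=o(1)(\lambda-w),\qquad e_2=o(1),
\]
uniformly over all continuations.

\emph{Step 4 (The LOS rate).} By its definition, $\lambda=O(1/\rho)=O(e^s)$. Hence
\[
\lambda(s)=\int_s^\infty e^{-2(\sigma-s)}(U-bw-e_2)\dd\sigma .
\]
The left side does not depend on the input after $s$. Choosing that input to be $1$, and then $-1$, gives $|\lambda(s)|\le\Lambda+o(1)$. Thus $e_1=o(1)$ as well.

\emph{Step 5 (Scheduled speed).} Suppose that the speed is $v(\delta)$ and that $(\delta,\gamma)\to0$ in every play. Step 1 is unchanged. The argument of Step 2 gives a history after which both $|u|\le\Omega+\kappa$ and $|\delta|+|\gamma|\le\kappa$ along all continuations.

In \eqref{eq:exact}, $\nu$ is replaced by $v(\delta)$, and $\lambda'$ gains the term
\[
\frac{\mathrm dv}{\mathrm d\delta}\,\frac{\sin\gamma}{V}\,(\lambda-w)=O(\kappa)(|\lambda|+1).
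\]
For small $\kappa$, it follows that $|\lambda|'\ge\frac32|\lambda|$ whenever $|\lambda|$ exceeds a constant independent of $\kappa$. Since $\lambda=O(e^s)$, that constant is never exceeded. The new term is thus $O(\kappa)$ and can be included in $e_2$. Step 4 completes the proof.
\end{proof}

\section{A weave of growing amplitude}\label{app:weave}

\begin{lemma}\label{lem:weave}
In \eqref{eq:model}, put $N:=M+b-2$ and $\Phi(\beta):=\max\{b-\beta,f(\beta)-N\}$. Suppose that $\kappa:=\frac12\min\Phi>0$. For $R>0$, define
\[
\Psi(X):=16\int_0^X\frac{\mathrm d\xi}{\Phi(m-1-\xi)},\qquad S:=\Psi(R)+2 .
\]
Fix an initial state and a nonanticipative response $U$, with $|U|\le M$, to piecewise constant inputs $w:[0,S]\to\{-1,1\}$. Then, for some such input and some $s\le S$, either $|x(s)|>R$ or $|\lambda(s)|>\Lambda+\kappa$.
\end{lemma}

\noindent\emph{Interpretation.} At a peak of $|x|$, the evader can continue its turn or reverse it. To contain the first option, the pursuer needs a large LOS rate. That rate either forfeits capture or carries $x$ to a larger peak after the reversal.

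\begin{proof}
Suppose that $|x|\le R$ and $|\lambda|\le\Lambda+\kappa$ in every play. Let $W\ge0$ be the supremum of $\Psi(|x(s)|)-s$ over all plays and all $s\in[0,S]$. Take a maximizing sequence of plays and times for which $(s_n,x_n,\lambda_n)\to(s_*,X,\lambda_*)$. By symmetry, we may assume $X\ge0$. Note that $s_*=\Psi(X)-W\le S-2$.

Fix $y\in[0,2]$ and put $d:=\ln(1+y)<2$. Continue the $n$th play from time $s_n$ with a constant $w$. The response of $x$ to $bw-U$ has the nonnegative kernel $e^{2\sigma}-e^\sigma$, whose integral over $[0,d]$ is $y^2/2$. Hence, for some $|\bar U|\le M$,
\begin{equation}\label{eq:flow}
x(s_n+d)=x_n+y(x_n+\lambda_n-w)+y^2\Bigl(\lambda_n+\frac{bw-\bar U}2\Bigr).
\end{equation}
By the definition of $W$,
\begin{equation}\label{eq:max}
\limsup_{n\to\infty}\Psi(|x(s_n+d)|)\le\Psi(X)+d .
\end{equation}
Write $p:=X+\lambda_*+1$, $\beta:=m-1-X$ and $\varphi:=\Phi(\beta)$. Then $\lambda_*+m=\beta+p$ and $\Psi'(X)=16/\varphi$.

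\emph{Step 1 (Continuing the turn).} For $w=-1$, the lower limit of \eqref{eq:flow} is at least $X+yp-O(y^2)$. Letting $y\downarrow0$ in \eqref{eq:max} gives $p\le\varphi/16$. Since $\lambda_*\ge-\Lambda-\kappa$ and $m-\Lambda\ge b$, we obtain
\[
b-\beta\le p+\kappa\le\tfrac9{16}\varphi .
\]

\emph{Step 2 (Reversing the turn).} For $w=1$, the upper limit of \eqref{eq:flow} is at most $X+y(p-2)+y^2(\beta+p)$. Using $-2X=2\beta-N$ and $y+y^2\le6$, we get
\[
\liminf_{n\to\infty}|x(s_n+d)|-X\ge2\beta+2y-\beta y^2-N-\tfrac38\varphi .
\]
The function $\Phi$ is $2$-Lipschitz, so $\Psi(X+\varphi/2)-\Psi(X)\ge4>d$. By \eqref{eq:max}, the left side above is at most $\varphi/2$. Maximizing over $y$ gives $f(\beta)-N\le\frac78\varphi$.

Together, the two steps give $\varphi\le\frac78\varphi$, a contradiction.
\end{proof}

\section{Three strategies for the frozen model}\label{app:strategies}

\begin{lemma}\label{lem:strategies}
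Consider \eqref{eq:model}.
\begin{itemize}
\item[(a)] Let $J'\subset\T$ be compact, with $\Omega>H(\mu_a)$ on $J'$. There are $g,C,S_0>0$ with the following property. For $a\in J'$, $S\ge S_0$, either sign, and any initial state $(0,\lambda_0)$ with $|\lambda_0|\le g$, some frozen strategy guarantees
\[
g\le\pm e^{-S}x(S)\le C,\qquad\lambda(S)=0 .
\]
\item[(b)] Let $a=0$. There are $r_0,c,C,\eta_0>0$, depending only on $\nu$, with the following property. For $\Omega=\Omega_2-\eta$ with $0<\eta\le\eta_0$, there is $S\ge cI(\eta)$ such that, from every $|z|\le r_0$, some frozen strategy guarantees $|x(S)|\le C$ and $\lambda(S)=0$.
\item[(c)] Let $a=0$ and $\Omega>\Omega_2$. There are $S>0$, a compact neighborhood $P$ of the origin, and a compact set $K\subset\operatorname{int}P$ such that, from every $z\in P$, some frozen strategy guarantees $z(S)\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
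\emph{(a) Moving to one side.} By symmetry, take the plus sign. Where $b=b_a>0$, replace $\Omega$ by $\min\{\Omega,(1+b)/b\}$. The new rate is continuous in $a$. It still exceeds $H(\mu_a)$ by Lemma~\ref{lem:G}, because $(1+b)/b=1/(1-\mu_a)$.

By Lemma~\ref{lem:G} and compactness, there are $\kappa,g>0$ such that $L:=\Lambda-\kappa\ge g$ and $G:=G_{L,m}\ge2g$ on $[-g,g]$, for all $a\in J'$. Moreover, $bG'\le1$ on $[-L,L]$. This is clear for $b\le0$. For $b>0$, it follows from
\[
\frac{L+m}{\lambda+m}\le\frac{\Lambda+m}{m-\Lambda}=\frac Mb\le\Bigl(1+\frac1b\Bigr)^2 .
\]

Let $S_1:=\max_{J'}L/\kappa$ and $S\ge2S_1$. The pursuer proceeds in four phases:
\begin{enumerate}
\item apply $U=-M$ until $\lambda=L$;
\item hold $\lambda=L$ by $U=2L+bw$ until time $S-S_1$;
\item apply $U=M$ until $\lambda=0$;
\item hold $\lambda=0$ by $U=bw$.
\end{enumerate}
These inputs are admissible. In phases 1 and 3, $\lambda$ moves toward its goal at speed at least $2\kappa$, so each lasts at most $S_1$.

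In phase 1, $\lambda'=2(\lambda+m)-b(1-w)$, and \eqref{eq:Gid} gives
\[
(x+G(\lambda))'=x+G(\lambda)+(1-w)(1-bG'(\lambda))\ge x+G(\lambda).
\]
The same inequality holds in phase 2, because $G(L)=L-1$. Thus $e^{-s}(x+G(\lambda))\ge2g$ at $s=S-S_1$. Afterward, $(e^{-s}x)'=e^{-s}(\lambda-w)\ge-e^{-s}$. Hence $e^{-S}x(S)\ge2g-Le^{S_1-S}$, which is at least $g$ for large $S$. Since $|\lambda|\le L$ throughout, we also have $e^{-S}x(S)\le L+1$.

\medskip
For (b) and (c), let $b=b_0$, and parametrize all signals by $\tau=e^{-s}$, which decreases from $1$. The variables $Y:=\tau(x-\lambda)$ and $Z:=\tau^2\lambda$ satisfy
\[
\frac{\mathrm dY}{\mathrm d\tau}=(1+b)w-U,\qquad \frac{\mathrm dZ}{\mathrm d\tau}=\tau(U-bw).
\]
We use inputs $U=-(\beta-b)w+U_1$, where $\beta=\beta(\tau)\ge b$. Then
\begin{equation}\label{eq:YZ}
Y(\tau)=Y(1)+\int_\tau^1\bigl(U_1-(1+\beta)w\bigr)\dd\sigma,\qquad
Z(\tau)=Z(1)+\int_\tau^1\sigma(\beta w-U_1)\dd\sigma .
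\end{equation}

\emph{(b) Replay with a vanishing delay.} Here $M=M_2-(1+b)\eta$. Choose $\tau_1=e^{-S}$ and functions $\beta,q$ on $[\tau_1,1]$ as follows:
\[
\begin{array}{llll}
\nu<1+\sqrt2:& S=\ln(1/\eta),&\beta=b,&q=\sqrt{b/M};\\[2mm]
\nu\ge1+\sqrt2:& S=\dfrac1{(b+4)\sqrt\eta},&\beta(\sigma)=\beta_*+(b+4)\eta\ln\dfrac\sigma{\tau_1},&q=\dfrac\beta{1+\beta}.
\end{array}
\]
Put $\psi(\sigma):=\sigma q(\sigma)$, and let subscripts denote derivatives. As $\eta\to0$, both $q$ and $\psi_\sigma$ converge uniformly to $q_*:=\beta_*/(1+\beta_*)\in(0,1)$. Define
\[
\phi(\sigma):=\sqrt{\psi(\sigma)^2+\tau_1^2-\psi(\tau_1)^2},\qquad
k(\sigma):=\frac{\beta\sigma}{\phi\phi_\sigma}=\frac{\beta}{q\psi_\sigma}.
\]
For small $\eta$, the function $\phi$ is increasing, $\phi(\tau_1)=\tau_1$, and $\phi(\sigma)\le\sigma$. On $[\tau_1,\phi(1)]$, set
\[
U_1(\phi(\sigma)):=k(\sigma)w(\sigma).
\]
This rule is nonanticipative because $\phi(\sigma)\le\sigma$.

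On the initial interval $(\phi(1),1]$, let $U_1$ be the affine function with $\int U_1=-Y(1)$ and $\int\sigma U_1=Z(1)$. The length of this interval tends to $1-q_*$. The authority $M-(\beta-b)$ available for $U_1$ tends to $(1+\beta_*)^2/\beta_*$. So this input is admissible for all $|z|\le r_0$, with $r_0$ independent of $\eta$.

We next check admissibility on $[\tau_1,\phi(1)]$. In the first case, $\beta=b$ and $k=M$. In the second, $\beta_*=1/\sqrt2$ and $0\le\beta-\beta_*\le\sqrt\eta$. For small $\eta$,
\[
k=\frac{(1+\beta)^2}{\beta}\Bigl(1+\frac{(b+4)\eta}{\beta(1+\beta)}\Bigr)^{-1}\le\frac{(1+\beta)^2}\beta-(b+4)\eta,
\]
because $(1+\beta_*)/\beta_*^2>1$. Also $f(\beta)-f(\beta_*)=2(\beta-\beta_*)^2/\beta\le3\eta$. Since $\beta(\phi(\sigma))\le\beta(\sigma)$, we obtain
\[
|U(\phi(\sigma))|\le f(\beta(\sigma))+2-b-(b+4)\eta\le M_2-(1+b)\eta=M .
\]

Changing variables in \eqref{eq:YZ} gives
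\[
Z(\tau_1)=0,\qquad Y(\tau_1)=\int_{\tau_1}^1\Bigl(\frac{\beta\sigma}\phi-1-\beta\Bigr)w\dd\sigma .
\]
Since $0\le1/\psi-1/\phi\le\tau_1^2/(2\psi^3)$,
\[
|Y(\tau_1)|\le\int_{\tau_1}^1\Bigl|\frac\beta q-1-\beta\Bigr|\dd\sigma+\tau_1^2\int_{\tau_1}^1\frac{\beta\dd\sigma}{2q^3\sigma^2}.
\]
The second term is $O(\tau_1)$. In the first case, the first integrand is $|\sqrt{bM}-\sqrt{bM_2}|=O(\eta)=O(\tau_1)$. In the second case it is zero. Thus $\lambda(S)=0$, and $x(S)=Y(\tau_1)/\tau_1$ is bounded independently of $\eta$.

\medskip
\emph{(c) A contracting set.} Take the constants $\beta=\beta_*$, $q=\beta/(1+\beta)$ and $k=(1+\beta)^2/\beta$. Since $M>M_2=\beta-b+k$, we can write $M=\beta-b+(1+\kappa)k$ with $\kappa>0$. Let $K$ consist of the states for which
\[
(x-\lambda,\lambda)=k\int_q^1(-1,\sigma)\,h(\sigma)\dd\sigma\quad\text{for some measurable }|h|\le1 .
\]
This set is compact, convex and symmetric, and it has nonempty interior. Hence it lies in the interior of $P:=(1+\kappa)K$.

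Given $z\in P$, let $h$ represent $z/(1+\kappa)$, and apply $U_1=(1+\kappa)kh$ on $[q,1]$. This admissible input cancels $Y(1)$ and $Z(1)$ in \eqref{eq:YZ}. Since $(1+\beta)/q=\beta/q^2=k$, the state at $S=\ln(1/q)$ satisfies
\[
(x-\lambda,\lambda)=k\int_q^1(-1,\sigma)\,w(\sigma)\dd\sigma .
\]
It therefore belongs to $K$.
\end{proof}

\section{Sampled implementation in the nonlinear system}\label{app:transfer}

\begin{lemma}\label{lem:transfer}
Given $\nu,\Omega$ and $S,R,\zeta>0$, there is $\epsilon>0$ with the following property. Take any $a\in\T$ and any frozen strategy at $a$ on $[0,S]$. Suppose that, initially,
\[
\rho+|\alpha-a|\le\epsilon,\qquad\cos\gamma>0,\qquad|z|\le R .
\]
Then the pursuer has a sample-and-hold strategy with $|u|\le\Omega$ that maintains $\cos\gamma>0$ and $V\ge(\nu-1)/2$ for $0\le s\le S$. Under it, $z$ stays within $\zeta$ of some trajectory of the frozen strategy with the same initial value.
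\end{lemma}

\begin{proof}
Let $R'-1$ bound all solutions of \eqref{eq:model} on $[0,S]$ that start with $|z|\le R$, for all $a$. As long as the actual state has $|z|\le R'$, both $\delta-a$ and $\nu\sin\gamma-\sin\delta=\rho\lambda$ are $O(\epsilon)$. Hence $\cos\gamma$ stays positive, $\gamma=\gamma_a+O(\epsilon)$, and $V=V_a+O(\epsilon)$. So the right sides of \eqref{eq:exact} and \eqref{eq:model} differ by $O(\epsilon)$.

Divide $[0,S]$ into intervals of length $h$. Let $\hat w=0$ on the first. On each later interval, let $\hat w$ be the evader's change of heading over the preceding interval, divided by the physical time that it took. Then $|\hat w|\le1$.

Let $\hat U$ and $\hat z$ be the response and the trajectory of the frozen strategy against $\hat w$. On each interval, $\hat U$ is known at the start. The pursuer holds $U=(1+b)u$ equal to its average over that interval.

Over one interval, $\mathrm dt/\mathrm ds=\rho/V$ varies by a factor $1+O(h+\epsilon)$. Therefore
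\[
\Bigl|\int_0^s(w-\hat w)\dd\sigma\Bigr|+\Bigl|\int_0^s(U-\hat U)\dd\sigma\Bigr|=O(h+\epsilon).
\]
Integration by parts in the variation-of-constants formula gives $|z-\hat z|=O(h+\epsilon)$. The constants depend only on $\nu,\Omega,S,R$. For small $h$ and $\epsilon$, this error is below $\min\{1,\zeta\}$, so $|z|$ never reaches $R'$.
\end{proof}

\section{Approach from an arbitrary configuration}\label{app:approach}

\begin{lemma}\label{lem:approach}
From every initial state, the pursuer can do each of the following in finite time, without capture and against every evader.
\begin{itemize}
\item[(a)] With bounded steering, it can enter any given neighborhood of $(\rho,\delta,\gamma)=(\hat\rho,0,0)$, where $0<\hat\rho\le(\nu-1)/2$.
\item[(b)] With $|u|\le\Omega$, where $\Omega\ge2$, it can reach $\rho=\hat\rho$ with $\cos\gamma>0$ and $|\lambda|\le g$, for any given $\hat\rho,g>0$.
\end{itemize}
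\end{lemma}

\begin{proof}
\emph{(a)} Let $p$ be the pursuer's position in the evader's body frame, and let $r_1:=(\nu-1)/2$. A point fixed at $\xi$ in that frame, with $|\xi|\le r_1$, moves in the plane at speed at most $1+r_1$. Heading straight at it reduces $|p-\xi|$ at a rate of at least $r_1$.

While $|p-\xi|\ge\zeta$, the direction to this point turns at a rate of at most $2\nu/\zeta$. Proportional steering with a large gain thus makes the heading error arbitrarily small after an arbitrarily short time. So the pursuer can reach $|p-\xi|\le\zeta$ without letting $|p-\xi|$ exceed its initial value by more than $\zeta$.

If $\rho>r_1$, first use $\xi=0$ and stop at $\rho=r_1$. Next, join the current $p$ to $(-\hat\rho,0)$ by a path in $0<|\xi|\le r_1$. Choose $\zeta$ less than a quarter of the distance from this path to the origin. Chase successive points of the path, spaced at most $\zeta$ apart. The pursuer stays within $3\zeta$ of the path, so no capture occurs. A final fast turn aligns the headings. For small $\zeta$, this proves (a).

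\emph{(b) Step 1 (Opening the range).} The pursuer goes straight, except that it starts a turn whenever $\rho\le\zeta$ and no turn is in progress. The turn lasts $5\zeta/(\nu-1)$ and uses $u=-\sigma\Omega$, where $\sigma\in\{-1,1\}$ satisfies $\sigma\lambda\ge0$ at its start. By \eqref{eq:los},
\[
\frac{\mathrm d}{\mathrm dt}(\sigma\rho^2\lambda)=\rho\,(\Omega\nu\cos\gamma+\sigma w\cos\delta).
\]
If capture occurred during the turn, \eqref{eq:course} would give $\nu\cos\gamma>|\cos\delta|$ from the start of the turn, for small $\zeta$. Then $\sigma\rho^2\lambda$ would increase strictly from a nonnegative value. This is impossible, because it vanishes at capture.

The bounds $|\dot r|\ge\nu-1$ and $|\ddot r|\le1+\nu\Omega$ give $\rho\ge(\nu-1)t/2-\zeta$ at a time $t\le t_1:=(\nu-1)/(1+\nu\Omega)$ after a turn starts. Thus the turns start at least $t_1$ apart. On any fixed horizon, the pursuer's heading changes by only $O(\zeta)$. Since $\nu>1$, a long horizon and a small $\zeta$ produce any desired range.

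\emph{Step 2 (Finding a collision course).} Open the range so far that $\rho>\hat\rho$ and $|\lambda|\le(\nu+1)/\rho\le1/4$ for the next $4\pi$ time units. Apply $u=\Omega$. Since $|\mathrm d\gamma_a/\mathrm da|\le1$, the angle $\gamma-\gamma_\delta$ decreases at a rate of at least $\Omega-1-2|\lambda|\ge1/2$. Within time $4\pi$, it vanishes modulo $2\pi$. At that moment, $\lambda=0$ and $\cos\gamma>0$.

\emph{Step 3 (Closing the range).} Apply $u=\Omega\rho\lambda/\zeta$, with a new small $\zeta\le g\hat\rho$. While $|\rho\lambda|\le\zeta$ and $\rho\ge\hat\rho$, we have $|u|\le\Omega$, $V\lambda=O(\zeta/\hat\rho)$, and $\nu\cos\gamma\ge|\cos\delta|+(\nu-1)/2$. The equation
\[
\frac{\mathrm d}{\mathrm dt}(\rho\lambda)=V\lambda-\nu u\cos\gamma+w\cos\delta
\]
then shows that $|\rho\lambda|$ cannot exceed $\zeta$. Since $V\ge(\nu-1)/2$, the range reaches $\hat\rho$, with $|\lambda|\le g$.
\end{proof}

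\end{document}
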